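# When does an additional training observation improve the quadratic discriminant rule?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how the expected probabilities of misclassification (EPMC) of the quadratic discriminant function $Q$, with cut-off point 0, depend on the sample sizes $N_1$ and $N_2$. The two populations are distinct and $p$-variate normal with a common covariance matrix, and $N_1+N_2\ge p+2$. For $p\ge2$ and class weights in $[1/4,3/4]$, the weighted EPMC decreases strictly in each of $N_1$ and $N_2$. This fails for $p=1$, for weights outside that interval, and when the true covariance matrix replaces its estimate. For equal weights, the most nearly balanced division of a given total sample size is optimal. Finally, suppose that the training sample and the new observation are drawn from the same mixture, and that a fair coin is tossed if a population is not represented in the sample. Then the expected error decreases strictly in the total sample size, for every $p$ and all positive mixing proportions.

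*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 60E15.

*Key words and phrases.* Expected probability of misclassification, Learning curve, Location and scale mixture, Monotonicity, Quadratic discriminant function, Unequal sample sizes.

## 1. Introduction

Let an observation $\mathbf x$ be assigned to one of two populations $\Pi_i:N_p(\boldsymbol\mu_i,\boldsymbol\Sigma)$, $i=1,2$, on the basis of samples of sizes $N_1$ and $N_2$, where $N=N_1+N_2\ge p+2$. The likelihood ratio rule, also called the $Z$-rule, uses the sign of a quadratic discriminant function $Q$. Fujikoshi [6] obtained computable error bounds for approximations of its EPMC by writing $Q$ as a multiple of $\mathbf t_1'\mathbf B^{-1}\mathbf t_2$, with independent normal vectors $\mathbf t_1,\mathbf t_2$ and a Wishart matrix $\mathbf B$.

This expression has a curious feature. When $\mathbf x\in\Pi_1$, an additional training observation from $\Pi_1$ lengthens the mean of $\mathbf t_1$ but *shortens* the mean of $\mathbf t_2$. It also gives $\mathbf B$ one more degree of freedom. We ask whether the net effect on the rule is favorable.

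Exact optimum properties of the likelihood ratio rule were given by Das Gupta [4], who also studied monotonicity in the Mahalanobis distance [5]. The dependence on the sample sizes has been examined mainly through asymptotic formulas. See Memon and Okamoto [9] for large samples, and Fujikoshi and Seo [7] and Fujikoshi [6] for high dimensions. These do not determine the sign of the effect of one observation in a finite sample. For a linear rule with estimated prior probabilities, Cheng et al. [3] showed in a high-dimensional limit that enlarging one sample can increase the error.

Monotonicity of learning curves in general is reviewed by Viering and Loog [12]. Monotone classifiers have been specially constructed, for example by Pestov [10]. For maximum likelihood estimation of a normal distribution, Sellke and Yin [11] proved monotonicity under Kullback–Leibler loss. We know of no earlier finite-sample result of this kind for the misclassification probability of $Q$ with unequal or random sample sizes.

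Our main result (Theorem 2) is that, for $p\ge2$ and class weights between $1/4$ and $3/4$, every additional observation strictly lowers the weighted EPMC of $Q$. None of the assumptions can be dropped (Theorem 4). In particular, if $\boldsymbol\Sigma$ is known, an additional observation from the population with the larger sample raises the risk whenever the populations are far enough apart. Thus the monotonicity depends on the covariance matrix being estimated. When the sample sizes arise from random sampling of the mixture, we obtain monotonicity in $N$ for all dimensions and all mixing proportions, with a coin toss if one sample is empty (Theorem 6).

Section 2 reduces the EPMC to a function of two variables, and Section 3 gives inequalities for this function. Section 4 treats fixed sample sizes, including their optimal allocation and the comparison with other discriminant functions. Section 5 treats random sample sizes.

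## 2. Preliminaries

**2.1. Discriminant functions.** Let $\bar{\mathbf x}_1,\bar{\mathbf x}_2$ be the sample means and $\mathbf S$ the pooled sample covariance matrix. Unless otherwise stated, we assume that $N_1,N_2\ge1$ and $n=N-2\ge p$. We always assume $\Delta>0$, where $\Delta=\|\boldsymbol\delta\|$ and $\boldsymbol\delta=\boldsymbol\Sigma^{-1/2}(\boldsymbol\mu_1-\boldsymbol\mu_2)$. As in [6], for $g>0$ let

$$T_g=\tfrac12\{(\mathbf x-\bar{\mathbf x}_2)'\mathbf S^{-1}(\mathbf x-\bar{\mathbf x}_2)-g(\mathbf x-\bar{\mathbf x}_1)'\mathbf S^{-1}(\mathbf x-\bar{\mathbf x}_1)\}.$$

The linear and quadratic discriminant functions are

$$W=T_1,\qquad Q=(1+N_2^{-1})^{-1}T_a,\qquad a=\frac{1+N_2^{-1}}{1+N_1^{-1}}.$$

We write $Q_0$ for $Q$ with $\mathbf S$ replaced by $\boldsymbol\Sigma$. Each rule chooses $\Pi_1$ when its function is nonnegative. Let $e_Q(2|1)=\Pr(Q<0\mid\mathbf x\in\Pi_1)$ and $e_Q(1|2)=\Pr(Q\ge0\mid\mathbf x\in\Pi_2)$. For positive weights with $\pi_1+\pi_2=1$, the risk is

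$$R(N_1,N_2)=\pi_1e_Q(2|1)+\pi_2e_Q(1|2).$$

The risk of $Q_0$ is denoted by $R_0$. The cut-off point is 0 whatever the weights are.

**2.2. Mixture expressions for the EPMC.** For real $j\ge0$ put $\sigma_j=\{j/(j+1)\}^{1/2}$. Let $r=\sigma_{N_1}\sigma_{N_2}$ and

$$\mathbf y_i=\sigma_{N_i}\boldsymbol\Sigma^{-1/2}(\mathbf x-\bar{\mathbf x}_i),\qquad \mathbf B=\boldsymbol\Sigma^{-1/2}\mathbf S\boldsymbol\Sigma^{-1/2},$$

$$\mathbf t_1=\frac{\mathbf y_2-\mathbf y_1}{\{2(1-r)\}^{1/2}},\qquad \mathbf t_2=\frac{\mathbf y_2+\mathbf y_1}{\{2(1+r)\}^{1/2}}.$$

Then $Q=(1-r^2)^{1/2}\mathbf t_1'\mathbf B^{-1}\mathbf t_2$, which is the expression in [6]. Here $\mathbf t_1,\mathbf t_2,\mathbf B$ are independent and $n\mathbf B\sim W_p(n,\mathbf I_p)$. If $\mathbf x\in\Pi_1$, then $\mathbf t_1\sim N_p(\kappa\boldsymbol\xi,\mathbf I_p)$ and $\mathbf t_2\sim N_p(\tau\boldsymbol\xi,\mathbf I_p)$. Here $\boldsymbol\xi=\boldsymbol\delta/\Delta$, and $\kappa,\tau$ are the values at $(j,k)=(N_1,N_2)$ of

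$$\kappa(j,k)=\frac{\Delta\sigma_k}{\{2(1-\sigma_j\sigma_k)\}^{1/2}},\qquad \tau(j,k)=\frac{\Delta\sigma_k}{\{2(1+\sigma_j\sigma_k)\}^{1/2}}.\tag{1}$$

Note that $\kappa(j,k)$ increases in both arguments, while $\tau(j,k)$ decreases in $j$ and increases in $k$.

Put $\nu=n-p+2=N-p$. For arbitrary $\kappa,\tau\ge0$ define

$$H_\nu(\kappa,\tau)=E[\operatorname{sgn}(\mathbf t_1'\mathbf B^{-1}\mathbf t_2)],\qquad h_\nu(j,k)=H_\nu(\kappa(j,k),\tau(j,k)).$$

The value $\nu=\infty$ will mean $\mathbf B=\mathbf I_p$. The function $H_\nu$ is smooth and symmetric, and it vanishes when $\kappa\tau=0$. We have

$$e_Q(2|1)=\tfrac12\{1-h_\nu(N_1,N_2)\},\qquad e_Q(1|2)=\tfrac12\{1-h_\nu(N_2,N_1)\},\tag{2}$$

and the same formulas with $\nu=\infty$ for $Q_0$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\psi=2\Phi-1$. Put

$$\mathbf u=\mathbf t_1/\|\mathbf t_1\|,\quad \mathbf w=\mathbf B^{-1}\mathbf t_1/\|\mathbf B^{-1}\mathbf t_1\|,\quad C=\boldsymbol\xi'\mathbf u,\quad X=\boldsymbol\xi'\mathbf w.$$

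If $p=1$ or $\nu=\infty$, then $\mathbf w=\mathbf u$. In all cases, conditioning on $\mathbf w$ gives

$$H_\nu(\kappa,\tau)=E[\psi(\tau X)].\tag{3}$$

We write $\beta_{\nu,q}$ for a beta variable with parameters $\nu/2$ and $q/2$.

**LEMMA 1.** *Let $p\ge2$ and $\nu<\infty$. Given $\mathbf u$, the density of $\mathbf w$ with respect to the uniform distribution on the sphere is $\mathcal K(\mathbf u'\mathbf w)$, where $\mathcal K(c)$ is proportional to $\max(c,0)^{\nu-1}$. Moreover,*

$$H_\nu(\kappa,\tau)=E[A_\nu(C,\tau)],\qquad A_\nu(c,\tau)=E\big[\psi\big(\tau c\,\beta_{\nu,p-1+2Y}^{1/2}\big)\big],\tag{4}$$

*where $Y$ is a Poisson variable with mean $\tau^2(1-c^2)/2$.*

**PROOF.** The first part is standard; compare the proof of Lemma 1 in [6]. Take $\mathbf u$ as the first coordinate vector and partition $\mathbf A=n\mathbf B$ accordingly. Then $\mathbf A^{-1}\mathbf u$ is a positive multiple of $(1,-\mathbf a_{21}'\mathbf A_{22}^{-1})'$. Given $\mathbf A_{22}$, the vector $\mathbf A_{22}^{-1}\mathbf a_{21}$ is $N(\mathbf 0,\mathbf A_{22}^{-1})$. Hence it is spherical, and its squared length is a ratio $\chi^2_{p-1}/\chi^2_\nu$ of independent variables.

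It follows that $\mathbf w$ is distributed as the direction of $\chi_\nu\mathbf u+\mathbf z$, where $\mathbf z\sim N_p(\mathbf 0,\mathbf I_p-\mathbf u\mathbf u')$ is independent of $\chi_\nu$. In particular, $\mathbf u'\mathbf w$ is distributed as $\beta_{\nu,p-1}^{1/2}$, which gives $\mathcal K$.

Let $\mathbf t_\perp$ be the component of $\mathbf t_2$ orthogonal to $\mathbf u$. Given $\mathbf u$, $\chi_\nu$ and $\mathbf t_\perp$, the variable $(\chi_\nu\mathbf u+\mathbf z)'\mathbf t_2$ is normal with mean $\chi_\nu\tau C$ and variance $\chi_\nu^2+\|\mathbf t_\perp\|^2$. Given $\mathbf u$, the variable $\|\mathbf t_\perp\|^2$ is noncentral $\chi^2_{p-1}$ with noncentrality $\tau^2(1-C^2)$. Its Poisson mixture expression gives (4). ∎

## 3. Inequalities for the function $H_\nu$

For a random variable $V$ in $[-1,1]$, we call the signed measure $\Pr(V\in dx)-\Pr(-V\in dx)$ on $(0,1]$ the *odd part* of its law.

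**LEMMA 2.** *Let $p\ge1$ and $\nu\le\infty$. For $\kappa>0$, the odd parts of the laws of $C$ and $X$ are nonnegative and nonzero. Further, $X$ is stochastically nondecreasing in $\kappa$.*

**PROOF.** The density of $\mathbf u$ on the sphere is proportional to $\int_0^\infty s^{p-1}\exp(-s^2/2+\kappa s\,\boldsymbol\xi'\mathbf u)\,ds$, which is strictly increasing in $\boldsymbol\xi'\mathbf u$. Also, when $\mathbf t_1-\kappa\boldsymbol\xi$ is held fixed, $C$ is nondecreasing in $\kappa$. This proves all the assertions for $C$, and so settles the cases $p=1$ and $\nu=\infty$.

In the remaining case we use the reflection argument of spherical symmetrization (Baernstein and Taylor [1]). For a bounded nondecreasing function $f$, let

$$\bar f(\mathbf w)=\int f(\boldsymbol\xi'\mathbf u)\mathcal K(\mathbf u'\mathbf w)\,d\mathbf u .$$

This depends only on $\boldsymbol\xi'\mathbf w$. Suppose that $\boldsymbol\xi'\mathbf w>\boldsymbol\xi'\tilde{\mathbf w}$, and let $\mathbf u\mapsto\tilde{\mathbf u}$ be the reflection interchanging $\mathbf w$ and $\tilde{\mathbf w}$. Then

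$$2\{\bar f(\mathbf w)-\bar f(\tilde{\mathbf w})\}=\int\{f(\boldsymbol\xi'\mathbf u)-f(\boldsymbol\xi'\tilde{\mathbf u})\}\{\mathcal K(\mathbf u'\mathbf w)-\mathcal K(\mathbf u'\tilde{\mathbf w})\}\,d\mathbf u\ge0,$$

because each factor is zero or has the sign of $\mathbf u'(\mathbf w-\tilde{\mathbf w})$. Thus $\bar f$ is nondecreasing in $\boldsymbol\xi'\mathbf w$.

Taking for $f$ the density of $\mathbf u$, we see that the odd part of the law of $X$ is nonnegative. It is nonzero since $E(X)=E(C)E(\mathbf u'\mathbf w)>0$. Taking for $f$ the indicator of $(x,1]$, and interchanging the roles of $\mathbf u$ and $\mathbf w$, we see that $\Pr(X>x\mid\mathbf u)$ is nondecreasing in $C$. This gives the last assertion. ∎

In the next lemma $\nu$ is fixed and is omitted from the notation. We write

$$\theta_\kappa=\kappa\,\partial/\partial\kappa,\qquad\theta_\tau=\tau\,\partial/\partial\tau,\qquad P=\theta_\kappa H,\qquad G=\theta_\tau H.$$

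**LEMMA 3.** *Let $\nu\le\infty$ and $\kappa,\tau>0$.*

(i) *For $p\ge1$, the functions $P/(\kappa\tau)$ and $G/(\kappa\tau)$ are positive and nonincreasing in each variable. In particular, $H$ is strictly increasing and concave in each variable, and*

$$\theta_\kappa P\le P,\qquad\theta_\tau P=\theta_\kappa G\le P,\qquad\theta_\tau G\le G.\tag{5}$$

(ii) *For $p\ge2$ and $\kappa\ge\tau$,*

$$\theta_\tau G\le(\kappa/\tau)^2P.\tag{6}$$

**PROOF.** (i) Let $\lambda$ be the odd part of the law of $X$. By (3),

$$\partial H/\partial\tau=\int x\psi'(\tau x)\,\lambda(dx),$$

which is positive and nonincreasing in $\tau$. Next, for $\kappa<\tilde\kappa$,

$$\frac{H(\tilde\kappa,\tau)-H(\kappa,\tau)}{\tau}=\int_{-1}^1\{\Pr\nolimits_{\tilde\kappa}(X>x)-\Pr\nolimits_\kappa(X>x)\}\psi'(\tau x)\,dx .$$

The factor in braces is nonnegative by Lemma 2, so the integral is nonincreasing in $\tau$. Hence $\tau^{-1}\partial H/\partial\kappa$ is nonincreasing in $\tau$. The corresponding statements in $\kappa$ follow from the symmetry of $H$.

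(ii) Let $F(\mathbf m_1,\mathbf m_2)$ be the expectation of $\operatorname{sgn}(\mathbf t_1'\mathbf B^{-1}\mathbf t_2)$ when $\mathbf t_i$ has an arbitrary mean $\mathbf m_i$. We have $F=E[\psi(\mathbf w'\mathbf m_2)]$ and $\psi''(s)+s\psi'(s)=0$. Therefore $\nabla^2F+\mathbf m_2'\nabla F=0$, the derivatives being taken in $\mathbf m_2$. By symmetry, the analogous equation holds in $\mathbf m_1$.

Write $\mathbf m_1=\kappa\mathbf v_1$ and $\mathbf m_2=\tau\mathbf v_2$ with unit vectors $\mathbf v_i$, and let $\mathcal L_i$ be the spherical Laplacian in $\mathbf v_i$. The two equations become

$$\{\theta_\kappa^2+(\kappa^2+p-2)\theta_\kappa\}F=-\mathcal L_1F,\qquad\{\theta_\tau^2+(\tau^2+p-2)\theta_\tau\}F=-\mathcal L_2F.$$

For fixed $\kappa$ and $\tau$, the function $F$ depends only on $\mathbf v_1'\mathbf v_2$, so it is symmetric in $\mathbf v_1,\mathbf v_2$. Thus $\mathcal L_1F=\mathcal L_2F$ at $\mathbf v_1=\mathbf v_2=\boldsymbol\xi$, and

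$$\theta_\tau G+(\tau^2+p-2)G=\theta_\kappa P+(\kappa^2+p-2)P.$$

Since $p\ge2$, (5) shows that the left side is at least $(\tau^2+p-1)\theta_\tau G$, and that the right side is at most $(\kappa^2+p-1)P$. Finally, $(\kappa^2+p-1)/(\tau^2+p-1)\le\kappa^2/\tau^2$. ∎

The following lemma measures the value of one degree of freedom in terms of $\tau$.

**LEMMA 4.** *Let $p\ge1$, $2\le\nu<\infty$ and $\rho=[1+(p-1)/\{\nu(\nu+p)\}]^{1/2}$. Then*

$$H_{\nu+1}(\kappa,\tau)\ge H_\nu(\kappa,\rho\tau)\ge H_\nu(\kappa,\tau).$$

**PROOF.** For $p=1$, $H_\nu$ does not depend on $\nu$ and $\rho=1$. Let $p\ge2$. For an integer $q\ge p-1$ put

$$l=\frac{E(\beta_{\nu+1,q})}{E(\beta_{\nu,q})}=1+\frac{q}{\nu(\nu+q+1)}\ge\rho^2 .$$

Let $f_1$ and $f_0$ be the densities of $\beta_{\nu+1,q}$ and $l\beta_{\nu,q}$, which have the same mean. The ratio $f_1/f_0$ is zero on $[1,l)$, and on $(0,1)$ it is proportional to

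$$x^{1/2}\{(1-x)/(l-x)\}^{q/2-1}.$$

This function is increasing for $q=1$ and log-concave for $q\ge2$. Hence $\{f_1>f_0\}$ is an interval.

We now apply the sign change argument of Karlin and Novikoff [8]. For $s>0$, the function $\gamma(x)=\psi(sx^{1/2})$ is increasing and concave. Let $\gamma_0$ be the linear function which agrees with $\gamma$ at the two ends of the interval. Then $(\gamma-\gamma_0)(f_1-f_0)\ge0$ and $\int\gamma_0(f_1-f_0)=0$. Therefore

$$E[\psi(s\beta_{\nu+1,q}^{1/2})]\ge E[\psi(\rho s\beta_{\nu,q}^{1/2})].$$

For $0<c<1$, take $s=\tau c$ and $q=p-1+2Y$, and average over $Y$ as in (4). The right side is nonincreasing in $q$, so it can only decrease when the mean of $Y$ is multiplied by $\rho^2$. Thus $A_{\nu+1}(c,\tau)\ge A_\nu(c,\rho\tau)$. Both sides are odd in $c$. Integrating against the odd part of the law of $C$ gives the first inequality. The second follows from Lemma 3. ∎

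## 4. Fixed sample sizes

**4.1. Monotonicity and allocation.** We begin with a single EPMC.

**THEOREM 1.** *Let $p\ge1$, $N\ge p+2$ and $\Delta>0$.*

(i) *$e_Q(2|1)$ decreases strictly when $N_2$ is increased by one.*

(ii) *$e_Q(2|1)$ decreases strictly when $N_1$ is increased by one, provided that*

$$4(p-1)N_1(N_1+2)\ge N(N-p).\tag{7}$$

**PROOF.** Increasing $N_2$ increases $\kappa$, $\tau$ and $\nu$. So (i) follows from (2) and Lemmas 3 and 4.

For (ii), put $j=N_1$ and $k=N_2$. We have

$$\frac{\sigma_{j+1}}{\sigma_j}=\Big\{1+\frac1{j(j+2)}\Big\}^{1/2}\le1+\frac1{2j(j+2)}.$$

Hence, by (1) and (7),

$$\frac{\tau(j,k)^2}{\tau(j+1,k)^2}=1+\frac r{1+r}\Big(\frac{\sigma_{j+1}}{\sigma_j}-1\Big)<1+\frac1{4j(j+2)}\le1+\frac{p-1}{N(N-p)}=\rho^2 .$$

Therefore $h_{\nu+1}(j+1,k)\ge H_\nu(\kappa(j+1,k),\rho\,\tau(j+1,k))>h_\nu(j,k)$. ∎

Condition (7) says, roughly, that $\Pi_1$ supplies at least the fraction $1/(2\sqrt{p-1})$ of the training sample. When it fails, $e_Q(2|1)$ may increase with $N_1$. The next theorem shows that the decrease of $e_Q(1|2)$ then compensates, even at one third of the weight.

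**THEOREM 2.** *Let $p\ge2$ and $1/4\le\pi_1\le3/4$. Then, for all $\Delta>0$ and all $N_1,N_2\ge1$ with $N\ge p+2$,*

$$R(N_1+1,N_2)<R(N_1,N_2),\qquad R(N_1,N_2+1)<R(N_1,N_2).$$

**PROOF.** By symmetry it suffices to prove the first inequality. If $N_1\ge N_2$, then (7) holds, and both EPMC decrease by Theorem 1.

Let $N_1<N_2$. By Lemma 4 we may keep $\nu$ fixed, and we omit it from the notation. Put $k=N_2$ and let $j$ vary continuously over $[N_1,N_1+1]$. The function $h(k,j)$ increases in $j$, and $\pi_2\ge\pi_1/3$. So it is enough to show that $3h(j,k)+h(k,j)$ increases strictly in $j$.

We use $r=\sigma_j\sigma_k$ as the variable. Let $(\kappa,\tau)$ be given by (1), and let $a=\sigma_j^2/\sigma_k^2$. Then

$$h(k,j)=H(\sqrt a\,\kappa,\sqrt a\,\tau),\qquad\sqrt a=r/\sigma_k^2\ge r,\qquad 1/2\le a\le1 .$$

Let a star indicate evaluation at $(\sqrt a\,\kappa,\sqrt a\,\tau)$. The logarithmic derivatives of $\kappa$, $\tau$ and $\sqrt a$ with respect to $r$ are $1/\{2(1-r)\}$, $-1/\{2(1+r)\}$ and $1/r$. Hence

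$$\begin{aligned}2(1+r)\frac d{dr}\{3h(j,k)+h(k,j)\}&=\frac{3(1+r)}{1-r}P-3G+\frac{(1+r)(2-r)}{r(1-r)}P^*+\frac{2+r}rG^*\\&\ge\frac{P^*}{1-r}\Big(\frac2r+1-r\Big)-3(G-G^*).\end{aligned}\tag{8}$$

We bound $G-G^*$ along the segment $(s\kappa,s\tau)$, $\sqrt a\le s\le1$. On it the squared ratio of the two coordinates is $(1+r)/(1-r)$. By (5), (6) and Lemma 3 (i),

$$s\frac d{ds}G(s\kappa,s\tau)\le\Big(1+\frac{1+r}{1-r}\Big)P(s\kappa,s\tau)\le\frac2{1-r}\,\frac{s^2}a\,P^* .$$

Integration gives

$$G-G^*\le\frac{1-a}{a(1-r)}P^*.$$

Put $z=a^{-1/2}$, so that $1\le z\le\sqrt2$ and $1/r\ge z$. The right side of (8) is then at least

$$\frac{P^*}{1-r}\Big(2z+4-\frac1z-3z^2\Big).$$

The last factor is concave in $z$. It equals 2 at $z=1$ and $3/\sqrt2-2>0$ at $z=\sqrt2$. Hence it is positive. ∎

The same inequalities solve the allocation problem for equal weights.

**THEOREM 3.** *Let $p\ge1$, $N\ge p+2$, $\Delta>0$ and $\pi_1=1/2$. If $N_1+2\le N_2$, then $R(N_1+1,N_2-1)<R(N_1,N_2)$. Hence, for given $N$, the risk is minimized exactly when $|N_1-N_2|\le1$. The same holds for $R_0$.*

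**PROOF.** Here $\nu$ is fixed. Let $j$ be real with $1\le j<k=N-j$, and use the notation of the preceding proof. Put

$$\varepsilon=1-\frac{j(j+1)}{k(k+1)},\qquad D=2j(j+1)\frac d{dj}.$$

Then $D\log\sigma_j=1$, $D\log\sigma_k=-1+\varepsilon$ and $D\log r=\varepsilon$. Since $r/\{2(1+r)\}\le1/4$, both $D\log\kappa$ and $D\log\tau$ are at least $-1+3\varepsilon/4$. Likewise, both $D\log(\sqrt a\,\kappa)$ and $D\log(\sqrt a\,\tau)$ are at least $1-\varepsilon/4$. By Lemma 3 (i), $P^*\ge aP$ and $G^*\ge aG$. Therefore

$$D\{h(j,k)+h(k,j)\}\ge(P+G)\Big\{\frac{(3-a)\varepsilon}4-(1-a)\Big\}.$$

This is positive, because $a<1$ and $1-a=(1-j/k)/(j+1)<\varepsilon/2$. ∎

**4.2. Sharpness.** We now show that the assumptions in Theorems 1 and 2 are needed.

**THEOREM 4.**

(i) *Let $p\ge1$, $\pi_1>3/4$ and $\Delta^2>4(p-1)/(4\pi_1-3)$. Then $R(N_1+1,N_2)>R(N_1,N_2)$ for some arbitrarily large $N_1,N_2$. The symmetric statement holds for $\pi_1<1/4$.*

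(ii) *Let $p\ge1$, $0<\pi_1<1$ and $N_1\ge N_2$. Then $R_0(N_1+1,N_2)/R_0(N_1,N_2)\to\infty$ as $\Delta\to\infty$. For $p=1$ the same is true of $R$.*

(iii) *For each $p\ge2$, Theorem 1* (ii) *becomes false if the constant 4 in* (7) *is replaced by any larger number.*

**PROOF.** For fixed $p$ and $\Delta$, as $N_1,N_2\to\infty$,

$$e_Q(2|1)=\Phi\Big(-\frac\Delta2\Big)+\phi\Big(\frac\Delta2\Big)\Big\{\frac{4(p-1)-\Delta^2}{16\Delta N_1}+\frac{4(p-1)+3\Delta^2}{16\Delta N_2}+\frac{(p-1)\Delta}{4N}\Big\}+O_2,\tag{9}$$

where $O_2=O(N_1^{-2}+N_2^{-2})$. This is the expansion of Memon and Okamoto [9]. It also follows from (3) by expanding $E[\Phi(-\tau X)]$ about $X=1$ and using

$$\tau=\frac\Delta2\Big(1+\frac1{8N_1}-\frac3{8N_2}\Big)+O_2,\qquad\frac{\Delta^2}{\kappa^2}=\frac1{N_1}+\frac1{N_2}+O_2,$$

$$E(1-X)=\frac{p-1}2\Big(\frac1{\kappa^2}+\frac1\nu\Big)+O_2,\qquad E[(1-X)^2]=O_2 .$$

(i) By (9), the coefficient of $1/N_1$ in $R$ is a positive multiple of $4(p-1)+(3-4\pi_1)\Delta^2$, which is negative. Hence $R(2k,k^2)>R(k,k^2)$ for all large $k$. At least one of the intermediate steps increases $R$.

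(ii) Let $\mathbf B=\mathbf I_p$, and write $\mathbf t_1=\kappa\boldsymbol\xi+\mathbf z_1$ and $\mathbf t_2=\tau\boldsymbol\xi+\mathbf z_2$, where $\kappa>\tau$. If $\|\mathbf z_1\|^2+\|\mathbf z_2\|^2<\tau^2$, then

$$\|\mathbf t_1+\mathbf t_2\|-\|\mathbf t_1-\mathbf t_2\|\ge2\tau-\|\mathbf z_1+\mathbf z_2\|-\|\mathbf z_1-\mathbf z_2\|>0,$$

so that $\mathbf t_1'\mathbf t_2>0$. Together with (3), this gives

$$\Phi(-\tau)\le e_{Q_0}(2|1)\le\Pr(\chi^2_{2p}\ge\tau^2).$$

For $N_1\ge N_2$ we have $\tau(N_1,N_2)\le\tau(N_2,N_1)$. Hence $\log R_0\sim-\tau(N_1,N_2)^2/2$ as $\Delta\to\infty$. The assertion follows because $\tau(N_1,N_2)/\Delta$ is free of $\Delta$ and strictly decreasing in $N_1$. For $p=1$, $Q$ and $Q_0$ have the same sign.

(iii) Let $c>4$. Choose $x>0$ such that $\omega=x/(1+x)$ satisfies $1/c<(p-1)\omega^2<1/4$. Then choose $\Delta$ with $\Delta^2\{1-4(p-1)\omega^2\}>4(p-1)$. Let $N_2=k\to\infty$ and $N_1=\lfloor xk\rfloor$. Then $k$ times the expression in braces in (9) tends to a function of $x$ with derivative

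$$\frac{\Delta^2-4(p-1)}{16\Delta x^2}-\frac{(p-1)\Delta}{4(1+x)^2}>0 .$$

Fix $\tilde x$ slightly larger than $x$. For large $k$, $e_Q(2|1)$ increases at some step between $N_1=\lfloor xk\rfloor$ and $N_1=\lfloor\tilde xk\rfloor$. At all these steps $c(p-1)N_1(N_1+2)\ge N(N-p)$. ∎

The property in Theorem 2 also singles out $Q$ among the functions $T_g$.

**THEOREM 5.** *Let $g=g(N_1,N_2)>0$, with $g=1$ when $N_1=N_2$. Suppose that, for $\pi_1=1/4$ and for $\pi_1=3/4$, the risk of $T_g$ is nonincreasing in $N_1$ and in $N_2$ for all $\Delta>0$. Then $g=a$ for all $N_1,N_2$ with $N\ge p+2$. In particular, $W$ does not have this property.*

**PROOF.** Let $\alpha(N_1,N_2)=\Pr(T_g<0)$ when $\boldsymbol\mu_1=\boldsymbol\mu_2$. As $\Delta\to0$, the risk tends to $\pi_2+(\pi_1-\pi_2)\alpha$. So $\alpha$ is both nonincreasing and nondecreasing in each sample size, and hence is constant.

Put $q_i=\mathbf y_i'\mathbf B^{-1}\mathbf y_i$. Then $\alpha=\Pr(q_2/q_1<g/a)$. When $\boldsymbol\mu_1=\boldsymbol\mu_2$, the variables $q_1,q_2$ are exchangeable, and their ratio has a continuous distribution with support $[0,\infty)$. Thus $\alpha=1/2$ if and only if $g=a$. This holds when $N_1=N_2$, and therefore always. ∎

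Theorem 5 makes no assertion about $W$ with equal weights.

## 5. Random sample sizes

Suppose now that each of the $N$ training observations and the new observation comes, independently, from $\Pi_i$ with probability $\pi_i$. The labels of the training observations are known. If $N_1=0$ or $N_2=0$, the new observation is classified by a fair coin. Let $L_N$ be the overall probability of misclassification of the $Q$-rule. This is its learning curve in the sense of [12].

The steps which raise the risk in Theorem 4 now have positive probability. We show that they are always outweighed.

**THEOREM 6.** *Let $p\ge1$, $0<\pi_1<1$ and $\Delta>0$. Then $L_{N+1}<L_N$ for every $N\ge p+2$. The same holds for the $Q_0$-rule, for every $N\ge1$.*

**PROOF.** By Lemma 4 we may again keep $\nu$ fixed. Write $h=h_\nu$, and redefine $h(0,k)=0$ to account for the coin toss. The equality $h(j,0)=0$ already follows from (1). Put

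$$S_N=\sum_{j+k=N}\binom Nj\pi_1^j\pi_2^k\{\pi_1h(j,k)+\pi_2h(k,j)\}.$$

We have to show that $S_{N+1}>S_N$. Condition on the label of the last training observation and collect the powers of $\pi_1$ and $\pi_2$. This gives

$$S_{N+1}-S_N=\sum_{\substack{J+K=N+2\\J,K\ge1}}\frac{N!}{J!\,K!}\pi_1^J\pi_2^K\{\Gamma_{JK}+\Gamma_{KJ}-\Lambda_{JK}-\Lambda_{KJ}\},\tag{10}$$

where

$$\Gamma_{JK}=JK\{h(K-1,J)-h(K-1,J-1)\},$$

$$\Lambda_{JK}=K(K-1)\{h(K-2,J)-h(K-1,J)\},$$

and $\Lambda_{J1}=0$. Each $\Gamma_{JK}$ is nonnegative, and it is positive if $K\ge2$. Also $\Lambda_{JK}\le0$ if $K\le2$.

We prove that every term of (10) is positive. Assume $J\le K$, so that $K\ge2$. It is enough to show that

$$\max(\Lambda_{JK},\Lambda_{KJ})\le\frac{26}{53}\,\frac{J+1}K\,\Gamma_{JK}.\tag{11}$$

Indeed, if $J<K$, then (11) gives $\Lambda_{JK}+\Lambda_{KJ}<\Gamma_{JK}$. If $J=K$, then $(J+1)/K\le3/2$, and (11) gives $\Lambda_{JJ}<\Gamma_{JJ}$.

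*Step 1: comparison through $\partial H/\partial\tau$.* Let $(\kappa_0,\tau_0)$, $(\kappa_1,\tau_1)$ and $(\kappa_2,\tau_2)$ be the values of (1) at $(K-1,J-1)$, $(J-1,K)$ and $(K-1,J)$, respectively. The second pair is needed only for $J\ge3$. In that case

$$\kappa_0\le\kappa_1\le\kappa_2,\qquad\tau_1\ge\tau_2 .\tag{12}$$

To see this, note that $\kappa_0\le\kappa(J-1,K-1)\le\kappa_1$ and $\tau_1\ge\tau(K-1,K)\ge\tau_2$. The inequality $\kappa_1\le\kappa_2$ follows from

$$\kappa(j,k)^2=\frac{\Delta^2}2\,\frac{k(j+1)}{j+k+1}(1+\sigma_j\sigma_k)$$

and $\sigma_{J-1}\sigma_K\le\sigma_{K-1}\sigma_J$. The latter holds because $\sigma_i/\sigma_{i-1}$ is decreasing in $i$.

Put $d(\kappa)=(\partial H/\partial\tau)(\kappa,\tau_2)$. Since $H$ is increasing in $\kappa$ and concave in $\tau$, (12) gives

$$\begin{aligned}\Gamma_{JK}&\ge JK(\tau_2-\tau_0)\,d(\kappa)&&(\kappa_0\le\kappa\le\kappa_2),\\ \Lambda_{JK}&\le K(K-1)\{\tau(K-2,J)-\tau_2\}\,d(\kappa_2)&&(K\ge3),\\ \Lambda_{KJ}&\le J(J-1)\{\tau(J-2,K)-\tau_1\}\,d(\kappa_1)&&(J\ge3).\end{aligned}\tag{13}$$

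*Step 2: the increments of $\tau$.* We have $\tau(j,k)=2^{-1/2}\Delta f(\sigma_j,\sigma_k)$, where $f(x,y)=y(1+xy)^{-1/2}$. On the unit square,

$$\frac{\partial f}{\partial y}=\frac{1+xy/2}{(1+xy)^{3/2}}\ge\frac3{4\sqrt2}>0.53 .$$

If in addition $x\ge\sigma_1=2^{-1/2}$, then

$$-\frac{\partial f}{\partial x}=\frac{y^2}{2(1+xy)^{3/2}}\le\frac1{2(1+2^{-1/2})^{3/2}}<0.225 .$$

We also use the identity $i(i+1)(\sigma_i-\sigma_{i-1})=1/(\sigma_i+\sigma_{i-1})$. With $M=2^{-1/2}\Delta/(\sigma_J+\sigma_{J-1})$, it gives

$$JK(\tau_2-\tau_0)\ge0.53\,\frac K{J+1}\,M .\tag{14}$$

Now let $I\ge\max(J,3)$. Since $\sigma_i\le(2/\sqrt3)\sigma_{i-1}$ for $i\ge2$, we have

$$\sigma_J+\sigma_{J-1}\le\sigma_I+\sigma_{I-1}\le\frac2{\sqrt3}(\sigma_{I-1}+\sigma_{I-2}).$$

Hence, for every $k$,

$$I(I-1)\{\tau(I-2,k)-\tau(I-1,k)\}\le0.225\cdot\frac2{\sqrt3}\,M<0.26\,M .\tag{15}$$

Apply (14) and (15) to (13), taking $\kappa=\kappa_2$ for $\Lambda_{JK}$ and $\kappa=\kappa_1$ for $\Lambda_{KJ}$. This proves (11). The argument is the same for $\nu=\infty$. ∎

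The coin toss matches the behavior of $Q$, whose risk tends to $1/2$ as $\Delta\to0$. If one instead chose the only population represented in the sample, then $L_N$ would tend to $\frac12-\frac12(\pi_1-\pi_2)(\pi_1^N-\pi_2^N)$ as $\Delta\to0$. For $\pi_1\ne1/2$, this is not decreasing in $N$.

Theorem 6 does not rest on the empty samples, however. In (10), every term with $J,K\ge3$ is positive and involves only samples in which both populations are represented.
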